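# Twenty Questions with Noise: A Direct Proof of Bayes Optimality for Entropy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target with a known prior density is sought by asking whether it belongs to sets of our choosing, and every answer passes through a noisy channel. Jedynak, Frazier and Sznitman proved that greedy questioning minimizes the expected entropy of the final posterior, with each question lowering it by the channel capacity. We derive this theorem at full strength by evaluating Bayes' formula at the target and taking the expectation of its logarithm. The proof uses neither dynamic programming nor any theorem of information theory. The same formula gives a short proof of their asymptotic result in two dimensions, and extends it from the dyadic policy to probabilistic bisection.

*Keywords:* twenty questions; entropy loss; Bayes' formula; channel capacity; probabilistic bisection

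*2020 Mathematics Subject Classification:* Primary 62C10; Secondary 62L05, 90B40, 94A17

## 1. Introduction

This article concerns the search for a random point $X^*\in\mathbb R^d$ by means of $N$ questions of the form "Is $X^*$ in $A$?", whose answers are observed with noise. The loss is the entropy of the final posterior density $p_N$. The main theorem of Jedynak, Frazier and Sznitman [7, Theorem 2] solves this problem. It is optimal always to ask about a set of posterior probability $u^*$, where $u^*$ depends only on the noise. The least expected loss attainable from the posterior $p_n$ at time $n$ is $H(p_n)-(N-n)C$, where $C$ is the capacity of the channel.

We prove this theorem from a single formula. Let $Z_n$ be the true answer at time $n$ and $Y_{n+1}$ the observed one. Let $U_n$ be the posterior probability that $Z_n=1$, and let $f_u$ be the density of the channel's output when its input is $1$ with probability $u$. At the target itself, Bayes' formula reads

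$$
\frac{p_{n+1}(X^*)}{p_n(X^*)}=\frac{f_{Z_n}(Y_{n+1})}{f_{U_n}(Y_{n+1})}. \tag{1}
$$

Given the past, the expected logarithm of the left side is the expected decrease in entropy. The expected logarithm of the right side is a function of $U_n$ alone, and the maximum of this function is by definition $C$. Apart from checking that the objects involved exist, this is the whole proof.

The proof in [7] first solves the one-step problem using mutual information. It then invokes Bellman's recursion and a verification theorem for Borel control models [3], and concludes by backward induction. Ding and Castañón [2] also use Bellman's recursion in their extension to several regions and sensors.

The closest earlier proof, and the simplest we know of in the literature, is that of Pallone, Frazier and Henderson [8, Section 3], who treat questions with several possible answers. It avoids dynamic programming. Two preliminary information identities and the symmetry of mutual information yield a one-step theorem, and the chain rule then gives formula (7) below. That argument can be condensed into the textbook proof [1, Section 8.12] of Shannon's result [9] that feedback does not increase capacity. The condensed form still rests on symmetry and the chain rule, which must be justified for differential entropies. These identities are themselves integrated forms of Bayes' formula. Our simplification is to use that formula before integrating, so that they need not be stated, proved or cited. The gain is one of economy, and no new inequality is involved.

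Following the posterior density at the true point is not a new device. Shayevitz and Feder [10] use it to analyze posterior matching, and it also appears in the analysis of probabilistic bisection [4]. The logarithm of the right side of (1) is the classical information density. Those works use the device to study particular schemes, while we use it to compare all policies.

Sec. 2 describes the model, and Sec. 3 proves the main theorem. Sec. 4, which is not needed for that proof, applies (1) to the two-dimensional problem of [7]. Sec. 5 concludes.

## 2. Formulation of the problem

Logarithms are in base 2, $0\log 0=0$, and densities are taken to be finite Borel functions. The entropy of a density $p$ is $H(p)=-\int p\log p$, and we write $p(A)=\int_A p$. The target $X^*$ has a Lebesgue density $p_0$ on $\mathbb R^d$. We assume only that $H(p_0)$ exists in $[-\infty,\infty]$.

At time $n=0,\dots,N-1$ we choose a set $A_n$, and the true answer is $Z_n=\mathbf 1_{A_n}(X^*)$. Given $X^*$ and the past, the observed answer $Y_{n+1}$ has density $f_{Z_n}$. Here $f_0$ and $f_1$ are fixed densities of finite entropy, with respect to Lebesgue measure on a Euclidean space or counting measure on a countable set. We extend this notation by setting

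$$
f_u=uf_1+(1-u)f_0,\qquad 0\le u\le 1 .
$$

As in [7], $A_n$ is a union of at most $J_n\ge1$ half-open intervals (boxes, if $d>1$), and is identified with their endpoints, which may be infinite. Let $\mathbb S_n$ be the space of histories $(A_m,Y_{m+1})_{m<n}$, and let $\mathcal F_n$ be the $\sigma$-algebra generated by the history. A *policy* $\pi$ specifies each $A_n$ as a Borel function on $\mathbb S_n$. Let $p_n$ be the conditional density of $X^*$ given $\mathcal F_n$, and put $U_n=p_n(A_n)$.

**Lemma 1** (Bayes' formula). *Given $\mathcal F_n$, the pair $(Z_n,Y_{n+1})$ has density $U_nf_1(y)$ at $(1,y)$ and $(1-U_n)f_0(y)$ at $(0,y)$. Moreover,*

$$
p_{n+1}(x)=p_n(x)\,\frac{f_{\mathbf 1_{A_n}(x)}(Y_{n+1})}{f_{U_n}(Y_{n+1})}. \tag{2}
$$

*Proof.* Given $\mathcal F_n$, the pair $(X^*,Y_{n+1})$ has density $p_n(x)f_{\mathbf 1_{A_n}(x)}(y)$. Integrating over $A_n$ and over its complement gives the first claim. Dividing by the marginal density $f_{U_n}(y)$ gives the second. ∎

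The denominator in (2) vanishes with probability zero. When it does, we set $p_{n+1}=p_n$, as in [2]. Every history $s\in\mathbb S_n$ then determines a density $p_n$. Its entropy exists, and is finite if $H(p_0)$ is, because $p_n$ is a constant multiple of $p_0$ on each cell of a finite partition. By (2) and Tonelli's theorem, $p_n(x)$ is jointly Borel in $(s,x)$. Hence $H(p_n)$ is Borel in $s$, and so is $p_n(B)$ for each Borel set $B$.

Let $E^\pi_s$ denote expectation when the game is resumed from $s\in\mathbb S_n$, with $X^*$ drawn from $p_n$ and the remaining questions chosen by $\pi$. Lemma 1 applies equally to this game. Following [7], we let $p_n$ stand for its history in the *value function*

$$
V(p_n,n)=\inf_\pi E^\pi_s[H(p_N)]. \tag{3}
$$

A policy is *optimal* if it attains this infimum for $n=0$.

## 3. Expected Entropy and Channel Capacity

The capacity of the channel is $C=\sup_{0\le u\le1}\varphi(u)$, where

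$$
\begin{aligned}
\varphi(u)&=\int\Big[uf_1\log\frac{f_1}{f_u}+(1-u)f_0\log\frac{f_0}{f_u}\Big]\,dy\\
&=H(f_u)-uH(f_1)-(1-u)H(f_0).
\end{aligned} \tag{4}
$$

A term is read as zero when the factor in front of its logarithm vanishes. The second line, obtained by expanding the logarithms, is the form used in [7]. We first check that the integral converges and that the supremum is attained.

**Lemma 2.** *Each of the two terms of the integrand in (4) is at most $f_0+f_1$ in absolute value, and $\varphi(u^*)=C$ for some $u^*\in[0,1]$.*

*Proof.* Since $|\log t|\le\max(t,1/t)$ and $uf_1\le f_u$, the first term is at most $\max(f_1,f_u)\le f_0+f_1$ in absolute value. The second is bounded in the same way. The integrand equals $uf_1\log f_1+(1-u)f_0\log f_0-f_u\log f_u$, which is continuous in $u$. By dominated convergence $\varphi$ is continuous on $[0,1]$, so it attains its supremum. ∎

We now prove the main theorem.

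**Theorem 1** ([7, Theorem 2]). *There are policies satisfying $p_n(A_n)\in\arg\max\varphi$ for all $n<N$, and every such policy is optimal. For $0\le n\le N$, the value function is Borel on $\mathbb S_n$ and equals*

$$
V(p_n,n)=H(p_n)-(N-n)C. \tag{5}
$$

*Proof.* Fix any policy $\pi$ and any history $s\in\mathbb S_n$. Put $x=X^*$ in (2), take logarithms, and sum:

$$
-\log p_N(X^*)=-\log p_n(X^*)-\sum_{m=n}^{N-1}L_m,
\qquad L_m=\log\frac{f_{Z_m}(Y_{m+1})}{f_{U_m}(Y_{m+1})}. \tag{6}
$$

All terms are almost surely finite, since a density is almost surely positive at a point drawn from it.

By Lemma 1, the conditional mean of $L_m$ given $\mathcal F_m$ is the integral (4) at $u=U_m$, and by Lemma 2, $E^\pi_s|L_m|\le4$. The conditional mean of $-\log p_m(X^*)$ given $\mathcal F_m$ is $H(p_m)$, by the definition of entropy. Because the $L_m$ are integrable, we may take expectations in (6) even when $H(p_n)$ is infinite. This gives

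$$
E^\pi_s[H(p_N)]=H(p_n)-\sum_{m=n}^{N-1}E^\pi_s[\varphi(U_m)]. \tag{7}
$$

The right side is at least $H(p_n)-(N-n)C$, with equality if every $U_m$ maximizes $\varphi$.

It remains to exhibit one such policy. Take $A_m=\{x:x_1<a_m\}$, where $a_m$ is the least $a\in[-\infty,\infty]$ with $p_m(\{x_1<a\})=u^*$. This point exists because $p_m(\{x_1<a\})$ increases continuously from $0$ to $1$. It is a Borel function of the history because $a_m\le t$ if and only if $p_m(\{x_1<t\})\ge u^*$. This proves (5), and $V(\cdot,n)$ is Borel because $H(p_n)$ is. ∎

The policy in the last paragraph is the probabilistic bisection policy of Horstein [6], as generalized in [7].

The one-step theorem [7, Theorem 1] is now the special case $N=n+1$. Its additional claim, that $u^*$ may be taken in $(0,1)$, holds because the concavity of $-t\log t$ gives $\varphi\ge0=\varphi(0)=\varphi(1)$.

When $H(p_0)$ is finite, the same case of (7) shows that a question minimizes the expected entropy one step ahead exactly when $\varphi(U_n)=C$. Formula (7) with $n=0$ then shows that a policy is optimal if and only if it is almost surely greedy at every step, as also found in [8].

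## 4. Asymptotically Optimal Policies in 2 Dimensions

Formula (6) holds on almost every sample path, so it can also be used for losses that are nonlinear in the entropy. We illustrate this with the second optimization problem of [7].

Let $d=2$. Write $p_n^{(1)},p_n^{(2)}$ for the marginals of $p_n$, and $H_1(p_n),H_2(p_n)$ for their entropies. Assume that $p_0$ is the product of its marginals and that both have finite entropy. Each question now has a type $T_m\in\{1,2\}$. A question of type $i$ concerns only the coordinate $X_i^*$, and is answered through a channel with capacity $C_i>0$, attained at $u_i^*$. The objective is

$$
\liminf_{N\to\infty}\frac1N E^\pi\big[\max(H_1(p_N),H_2(p_N))\big]. \tag{8}
$$

The question $A_m$ may depend on a fresh random number, independent of the target and the past, which we include in $\mathcal F_{m+1}$. Such a number does not change the posterior, so Lemma 1 holds conditionally on $\mathcal F_m$ and the question. Put

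$$
\lambda_1=\frac{C_2}{C_1+C_2},\qquad \lambda_2=\frac{C_1}{C_1+C_2},\qquad R=\lambda_1C_1=\lambda_2C_2 .
$$

We need the classical first-order condition for capacity (see [5, Theorem 4.5.1] for finite alphabets), and include its proof.

**Lemma 3.** *If $C>0$ and $\varphi(u^*)=C$, then $0<u^*<1$ and $\int f_z\log(f_z/f_{u^*})\,dy=C$ for $z=0,1$.*

*Proof.* The maximizer is interior because $\varphi(0)=\varphi(1)=0$. For $0<u<1$, the derivative in $u$ of the integrand in (4) is

$$
f_1\log\frac{f_1}{f_u}-f_0\log\frac{f_0}{f_u}-(f_1-f_0)\log e .
$$

By Lemma 2 this is bounded by a multiple of $f_0+f_1$, locally uniformly in $u$, so we may differentiate under the integral. The equation $\varphi'(u^*)=0$ then says that the two integrals in the statement are equal. By (4), a weighted average of them is $C$. ∎

**Theorem 2.** *The minimum of (8) over all policies is $-R=-C_1C_2/(C_1+C_2)$. It is attained by any policy that, at each step, independently draws type $i$ with probability $\lambda_i$ and then asks a question of that type with posterior probability $u_i^*$.*

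*Proof.* The update (2) multiplies the posterior by a function of the queried coordinate only. The posterior therefore remains a product, and the other marginal is unchanged. As in (6),

$$
-\log p_N^{(i)}(X_i^*)=-\log p_0^{(i)}(X_i^*)-\sum_{m<N}\mathbf 1_{\{T_m=i\}}L_m, \tag{9}
$$

where $L_m$ is formed with the channel of type $T_m$. The conditional mean of the left side given $\mathcal F_N$ is $H_i(p_N)$.

Under any policy, $E[\lambda_{T_m}L_m]\le E[\lambda_{T_m}C_{T_m}]=R$. Averaging (9) with weights $\lambda_1,\lambda_2$ and taking expectations gives

$$
E\big[\max_i H_i(p_N)\big]\ge E\Big[\sum_i\lambda_iH_i(p_N)\Big]\ge\sum_i\lambda_iH_i(p_0)-NR .
$$

Thus (8) is at least $-R$.

Now take a policy as in the statement, for instance one that uses probabilistic bisection in the drawn coordinate. Fix $i$ and let $\Delta_m=\mathbf 1_{\{T_m=i\}}L_m-R$. This variable is determined by $X^*$ and $\mathcal F_{m+1}$, and by Lemma 3 it has mean zero given $X^*$ and $\mathcal F_m$. Its second moment is bounded uniformly in $m$, because

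$$
L_m\le-\log\min(u_1^*,1-u_1^*,u_2^*,1-u_2^*)\qquad\text{and}\qquad E[2^{-L_m}]\le1 .
$$

Hence the $\Delta_m$ are orthogonal, and $E\big[(\sum_{m<N}\Delta_m)^2\big]=O(N)$. By (9) and the conditional Jensen inequality,

$$
E\big|H_i(p_N)+NR\big|\le E\big|\log p_0^{(i)}(X_i^*)\big|+E\Big|\sum_{m<N}\Delta_m\Big|=O(\sqrt N).
$$

This holds for both values of $i$, so $E[\max_iH_i(p_N)]=-NR+O(\sqrt N)$. ∎

In [7, Theorem 4] this result is obtained for the dyadic policy, by way of an exact formula for its entropy increments and a strong law of large numbers. That policy is defined for piecewise constant priors. It queries a fraction $u_i^*$ of each cell in a partition on whose cells the marginal posterior is constant, so its questions have posterior probability $u_i^*$. Theorem 2 therefore contains that result.

## 5. Conclusion

The optimality of greedy questioning under entropy loss, together with the formula for the value function, follows from taking one expectation in Bayes' formula at the target. No control theory is needed because the expected gain from a question depends only on its posterior probability, and the best probability is available after every history. Used before taking expectations, the same formula also settles the two-dimensional problem without any analysis specific to the dyadic policy.
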